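# EQUILIBRIUM POINTS OF BIMATRIX GAMES BY REVERSAL OF SIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Lemke and Howson that a bimatrix game over any ordered field has an equilibrium point, and that a nondegenerate game has a finite, odd number of them. The parity is found by induction: inequalities are reversed, one at a time, until they are inconsistent. The count uses neither the geometry of polyhedra nor a path. The induction also yields a finite pivoting method, different from theirs, for computing one equilibrium point.

**A. Introduction.** Let $A$ and $B$ be $m$ by $n$ matrices over an ordered field $F$. One player chooses a row and the other a column. Their *mixed strategies* are vectors $x\in F^m$ and $y\in F^n$, each with nonnegative components of sum 1, and their payoffs are $x^TAy$ and $x^TBy$. Row $i$ is *used* if $x_i>0$, and is a *best reply* to $y$ if $(Ay)_i$ is a largest component of $Ay$. The same terms apply to columns, with $y_j$ and $B^Tx$.

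The pair $(x,y)$ is an *equilibrium point* if neither player can gain by changing strategy alone. Since each payoff is an average, this means that every row or column used is a best reply. The equilibrium point is *quasi-strict* if, conversely, every best reply is used. The game is *nondegenerate* if no mixed strategy has more best replies than it has positive components.

Nash [10] obtained equilibrium points over the real field from a fixed point theorem. Lemke and Howson [6] proved existence over any ordered field, and oddness for nondegenerate games, by following edges of a polyhedron. The shortest proofs known to the writer are streamlined forms of theirs, in the language of labels introduced by Shapley [12]; see [13] and especially [4, Theorem 1]. They use the incidence of vertices and edges of a simple polytope, select the edges on which all but one of the equilibrium conditions hold, and show that these form paths and cycles. A perturbation then covers degenerate games. The same parity occurs in complementarity theory [9] and as the octahedron lemma of convex geometry [1], [8], whose short proof in [7, Proposition 3.1] again uses paths and cycles.

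In this paper the polytope and its graph are replaced by one observation. For a system in general position, reversing an inequality changes the set of solutions by exactly the solutions of a smaller system of the same kind. By induction the parity is unchanged, and after suitable reversals there is no solution at all. This induction appears to be new. Its step resembles deletion and restriction for arrangements of hyperplanes [14]. The reformulation which precedes it and the perturbation which follows it are standard in kind.

The game is written as a homogeneous system in §B, and generic systems are counted in §C. In §D existence is deduced for every game, and oddness whenever all equilibrium points are quasi-strict, which includes the nondegenerate case. Only elementary linear algebra is assumed. Theorem 1 of [6] also describes the end of the particular path constructed there. That construction is not used or re-examined here; a different path to an equilibrium point is given in §E.

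**B. An equivalent system.** A *form* is a homogeneous linear function, and a *ray* is the set of positive multiples of a nonzero vector. A *system of order* $d\ge1$ consists of $d$ pairs of forms $(f_r,g_r)$ on a space of dimension $d+1$ over an ordered field. It is regarded as having $2d$ forms even if some coincide. A *solution* is a ray on which

$$\min(f_r,g_r)=0,\qquad r=1,\dots,d. \tag{1}$$

Thus on a solution all the forms are nonnegative, and at least one in each pair vanishes.

Adding a constant to all payoffs changes no best reply, so the entries of $A$ and $B$ may be taken positive. On the space of triples $(x,y,v)\in F^m\times F^n\times F$, consider the system of order $d=m+n$ given by

$$\begin{aligned}\min\bigl(x_i,\ v-(Ay)_i\bigr)&=0,& i&=1,\dots,m,\\ \min\bigl(y_j,\ v-(B^Tx)_j\bigr)&=0,& j&=1,\dots,n.\end{aligned} \tag{2}$$

The ray through $(0,0,1)$ is the *trivial solution*; it is the artificial equilibrium of [12].

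LEMMA 1. *The nontrivial solutions of* (2) *correspond one-to-one to the equilibrium points. Both forms of some pair vanish on such a solution if and only if the equilibrium point is not quasi-strict.*

*Proof.* On a nontrivial solution $x$ and $y$ are not both zero. If $x_i>0$, then $(Ay)_i=v\ge(B^Tx)_1>0$, so $y\ne0$. In the same way $y\neq0$ implies $x\ne0$. Hence $v$ is the largest component of both $Ay$ and $B^Tx$, and the second form of a pair vanishes exactly when its row or column is a best reply. Scaling $x$ and $y$ to have sum 1 therefore gives an equilibrium point, and the last assertion follows.

Conversely, an equilibrium point $(x,y)$ with payoffs $\alpha,\beta>0$ arises from just one solution, the ray through $(x/\beta,\,y/\alpha,\,1)$. ∎

In a nondegenerate game every equilibrium point is quasi-strict. Indeed, if it uses $a$ rows and $b$ columns, and there are $a'$ best rows and $b'$ best columns, then $a\le a'\le b\le b'\le a$.

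The nondegeneracy assumption of [6] implies the one adopted here. It requires linear independence of the constraints binding at a point of $\{x\ge0:\ (cE-B)^Tx\ge e\}$, where $c$ is large and $E$ and $e$ consist of 1's. At a suitable multiple of a mixed strategy $x$, these constraints are those of the unused rows and of the best replies to $x$. Together they therefore number at most $m$, as required. The same holds for $y$.

**C. The generic problem.** Call a system of order $d$ *generic* if any $d+1$ of its forms are linearly independent, that is, if no $d+1$ of them vanish on the same ray. Any $d$ of the forms then vanish together on exactly one line, so the solutions are finite in number. A generic system remains generic when the sign of a form is reversed.

LEMMA 2. *Let $\Sigma$ be generic of order $d\ge2$, and let $(f,g)$ be one of its pairs, taken in either order. Obtain $\Sigma'$ by replacing $g$ with $-g$. Obtain $\Gamma$ by deleting the pair and restricting the other forms to the hyperplane $f=0$. Then $\Gamma$ is generic of order $d-1$, and its solutions are the rays which solve exactly one of $\Sigma$ and $\Sigma'$.*

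*Proof.* If $d$ forms of $\Gamma$ vanished on a ray of the hyperplane, then, counting $f$, so would $d+1$ forms of $\Sigma$. Thus $\Gamma$ is generic.

Consider a ray satisfying the $d-1$ equations common to the three systems. At least $d-1$ forms other than $f$ and $g$ vanish on it, so $f$ and $g$ do not both vanish. If $f=0$, the ray solves exactly one of $\Sigma$ and $\Sigma'$, according to the sign of $g$. If $f\ne0$, it solves both when $g=0<f$, and neither otherwise. ∎

THEOREM 1. *A generic system has an even number of solutions.*

*Proof.* If $d=1$, the two forms are coordinates in a plane, and the solutions are the two positive half-axes.

Let $d\ge2$. By Lemma 2 and induction, reversing the sign of a form does not change the parity of the number of solutions. Since $2d\ge d+2$, we may select $d+2$ of the forms. They satisfy a linear relation, and by genericity none of its coefficients is zero. Reverse, one at a time, the forms whose coefficients are negative. In the resulting system a positive combination of $d+2$ forms is identically zero. On a solution these forms would be nonnegative, and so would all vanish, contrary to genericity. The resulting system thus has no solution, and the original number was even. ∎

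**D. The general case. Passing to a limit.** Let $\Sigma$ be any system of order $d$ on $F^{d+1}$, with forms $h_1,\dots,h_{2d}$. Call a solution *regular* if the forms vanishing on it are linearly independent. There are then exactly $d$ such forms, one from each pair, and they vanish together only on the line containing that solution.

Let $\epsilon$ be an indeterminate. A nonzero element of the field $F(\epsilon)$ of rational functions is uniquely $\epsilon^su(\epsilon)$, with $s$ an integer and $u(0)$ defined and nonzero. Calling it positive when $u(0)>0$ makes $F(\epsilon)$ an ordered field. Let $\Sigma(\epsilon)$ be the system over this field with forms

$$h_k^\epsilon(z)=h_k(z)+\epsilon\,(z_0+kz_1+\dots+k^dz_d),\qquad k=1,\dots,2d, \tag{3}$$

paired as before. This is a perturbation of the type used by Emiris and Canny [2]. The determinant of any $d+1$ of the forms (3) is a polynomial in $\epsilon$, in which the coefficient of $\epsilon^{d+1}$ is a nonzero Vandermonde determinant. Hence $\Sigma(\epsilon)$ is generic.

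On multiplying by a power of $\epsilon$, one finds on each ray of $F(\epsilon)^{d+1}$ a vector $z$ for which $z(0)$ is defined and nonzero. Two such vectors differ by a factor $u$ with $u(0)>0$. The ray through $z(0)$ is therefore well defined; call it the *limit* of the given ray. Since $h_k^\epsilon(z)$ takes the value $h_k(z(0))$ at $\epsilon=0$,

$$\text{if } h_k\ne0 \text{ on the limit of a ray, then } h_k^\epsilon \text{ has the same sign on the ray.} \tag{4}$$

LEMMA 3. *The limit of a solution of $\Sigma(\epsilon)$ is a solution of $\Sigma$. Each regular solution of $\Sigma$ is the limit of exactly one solution of $\Sigma(\epsilon)$.*

*Proof.* By (4), no form is negative on the limit of a solution, and the two forms of a pair are not both positive there. This is the first assertion.

Let $p$ be a regular solution. The perturbations of the $d$ forms vanishing on $p$ vanish together on exactly one line. By (4) and regularity, the two rays of this line have limits $p$ and $-p$. On any ray with limit $p$ the other $d$ perturbed forms are positive, again by (4). Such a ray is therefore a solution if and only if it lies on this line. ∎

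The next lemma is needed for oddness only.

LEMMA 4. *If there is no solution of $\Sigma$ on which both forms of a pair vanish, then every solution is regular.*

*Proof.* Let $z$ be a vector on a solution, so that exactly $d$ forms vanish at $z$. If they are dependent, they also vanish at some $w$ which is not a multiple of $z$. Not all $2d$ forms vanish at $w$, since $w$ would then give a solution of the excluded kind. Changing the sign of $w$ if necessary, let $t>0$ be the least of the ratios $h_k(z)/h_k(w)$ with $h_k(w)>0$. At the nonzero vector $z-tw$ every form is nonnegative, the original $d$ vanish, and so does one more. This is a solution of the excluded kind. ∎

THEOREM 2. *Every bimatrix game over an ordered field has an equilibrium point. If all its equilibrium points are quasi-strict, and in particular if the game is nondegenerate, their number is finite and odd.*

*Proof.* Let $\Sigma$ be the system (2). The forms vanishing on the trivial solution are the coordinates $x_i$ and $y_j$, so that solution is regular. By Lemma 3 it is the limit of exactly one solution of $\Sigma(\epsilon)$. By Theorem 1, $\Sigma(\epsilon)$ has another solution. Its limit is a nontrivial solution of $\Sigma$, and gives an equilibrium point by Lemma 1.

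If all equilibrium points are quasi-strict, every solution of $\Sigma$ is regular, by Lemmas 1 and 4. By Lemma 3, passage to the limit is then a one-to-one correspondence between the solutions of $\Sigma(\epsilon)$ and those of $\Sigma$. Their number is finite and even, and all but the trivial one are equilibrium points. ∎

**E. Remarks.** The solutions of $\Sigma(\epsilon)$ lie on $2^d$ known lines, so an equilibrium point can be found by inspecting these. It can also be reached by pivoting. To see this, we pair the solutions of every generic system $\Sigma$, in the manner of the involution principle of Garsia and Milne [3].

For order 1 the two solutions are partners. For higher order, fix by a definite rule the systems $\Sigma=\Sigma_0,\Sigma_1,\dots,\Sigma_L$ met in the proof of Theorem 1; here $L\le d+2$, and $\Sigma_L$ has no solution. By Lemma 2, the rays solving exactly one of $\Sigma_{k-1}$ and $\Sigma_k$ are the solutions of a generic system $\Gamma_k$ of lower order, and so are already paired. Take a node $(p,k)$ for each solution $p$ of each $\Sigma_k$. For $k=1,\dots,L$, make links of two kinds:

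(i) join $(p,k-1)$ to $(p,k)$ whenever both are nodes;

(ii) for each two partners in $\Gamma_k$, join the nodes which represent them at levels $k-1$ and $k$, each partner having just one such node.

Level $L$ is empty, so a node of level 0 has one link and every other node has two. The path leaving $(p,0)$ therefore ends at a different node $(p',0)$, and $p'$ is taken as the partner of $p$.

Partners in $\Gamma_k$ are computed by the same rule. The current ray thus changes only at order 1, where one vanishing form is exchanged for the other member of its pair. This is a single pivot. Besides that ray, one need store only a list of systems, and a position and direction in it, for each order.

For a game, degenerate or not, start from the solution of $\Sigma(\epsilon)$ on which the perturbations of all the $x_i$ and $y_j$ vanish. By the proof of Theorem 2, the limit of its partner is an equilibrium point. Unlike the path of [6], this one is not required to satisfy the original inequalities on the way. No advantage in speed is claimed, nor any polynomial bound; the path of [6] can itself be exponentially long [11].

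Finally, the statements of Theorems 1 and 2 are not offered as new. The first is a case of the parity theorem for labeled polytopes [4], and the connection between quasi-strictness and regularity is studied in [5]. The simplification lies in §C, where the sign of one form and one linear relation do the work of the theory of edges and almost complementary paths.
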